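# The Price of Instance Optimality in Linear Bandits with Changing Arm Sets Is √d

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear bandit has a fixed arm set, a single algorithm can match the asymptotic regret of the best consistent policy tailored to each instance. We show that this is impossible when the arm sets change arbitrarily, and that the unavoidable loss is a factor of $\sqrt d$ up to logarithms, where $d$ is the dimension. The upper bound comes from a closed-form sampling rule supported on two arms, which knows nothing about future arm sets. The policies it competes with may be tailored to the true parameter and to the collection of possible arm sets. We prove the factor $\sqrt d$ in two senses: asymptotically against all consistent policies, and at every finite horizon against all policies that certify their own regret. The lower bounds hold even for a learner who knows the collection. We also show that, without a norm bound on the parameter, no $O(\log n)$ regret bound can depend on the arm sets only through their smallest gap.

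## 1 INTRODUCTION

Linear bandits model services such as news recommendation, where the available items and their features differ from one visitor to the next. In round $t$ the learner is shown an arm set $\mathcal A_t\subset\mathbb R^d$, picks $A_t\in\mathcal A_t$, and receives $Y_t=\langle\theta,A_t\rangle+\eta_t$ for an unknown $\theta$. Its regret is
$$\mathrm{Reg}_n=\sum_{t=1}^n\max_{a\in\mathcal A_t}\langle\theta,a-A_t\rangle .$$

OFUL (Abbasi-Yadkori et al., 2011) and LinMED (Balagopalan and Jun, 2025) accept arbitrary arm sets and have regret $\tilde O(d^2/\Delta)$, where $\Delta$ is the smallest gap. The gap can overstate the difficulty of an instance by any amount. In the "end of optimism" instance of Lattimore and Szepesvári (2017), the optimal coefficient of $\log n$ stays bounded as $\Delta\to0$, while optimistic algorithms pay order $1/\Delta$. Balagopalan and Jun report good empirical behavior of LinMED on this instance, but their bound still scales as $1/\Delta$.

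Algorithms that attain the optimal coefficient of Graves and Lai (1997) are known for a fixed arm set (Lattimore and Szepesvári, 2017; Kirschner et al., 2021). They are also known for i.i.d. draws from a known finite collection of arm sets (Hao et al., 2020; Tirinzoni et al., 2020). For arbitrary arm sets, the published guarantees we know of are minimax bounds (see Jin, 2026, for recent ones) and bounds in terms of gaps and dimension-like quantities (e.g., Foster et al., 2021).

In this paper, we determine how close to instance optimality one can come in the general model. We fix $\theta$ and a family of possible arm sets, and charge each policy for its worst sequence from that family. The competitor may be designed for this $\theta$ and this family. Our algorithms know neither.

First, we give a finite-time guarantee. The algorithm SplitLayers is within a factor $\tilde O(\sqrt d)$, plus an additive $\tilde O(d)$, of every policy that announces valid bounds on its own regret and is charged for them. No gap assumption is needed, and all $n$ arm sets may be different.

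Second, we prove the same factor against the classical benchmark. The algorithm SplitMED, based on minimum empirical divergence (Honda and Takemura, 2011), has a coefficient of $\log n$ within $\tilde O(\sqrt d)$ of that of every consistent policy.

Third, we show that $\sqrt d$ is necessary in both comparisons.

Finally, we find the worst-case coefficient of $\log n$ over families with gap $\Delta$. It grows with the numerical precision of the arms, so the bound of LinMED cannot be improved to $O(\log n)$ uniformly over arm sets.

| Algorithms | Arm sets | Instance-dependent guarantee |
|---|---|---|
| OFUL, LinMED | adaptive | $\tilde O(d^2/\Delta)$ |
| Lattimore and Szepesvári; Kirschner et al. | fixed | ratio 1, asymptotic |
| Hao et al.; Tirinzoni et al. | i.i.d., known family | ratio 1, asymptotic |
| SplitLayers (ours) | oblivious, unknown family | ratio $\tilde O(\sqrt d)$, certified regret, every $n$ |
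| SplitMED (ours) | adaptive, unknown family | ratio $\tilde O(\sqrt d)$, asymptotic |
| Lower bound (ours) | oblivious, known family | ratio $\tilde\Omega(\sqrt d)$ in both senses |

*Table 1: Comparison of instance-dependent guarantees.*

**Organization.** Section 2 defines the two benchmarks, and Section 3 explains where $\sqrt d$ comes from. Section 4 gives the algorithms. Sections 5 and 6 state the upper and lower bounds. The proofs are in the appendix.

## 2 PRELIMINARIES

**Notations.** For $V\succeq0$, let $\|x\|_V^2=x^\top Vx$. If $V$ is singular, $V^{-1}$ is its pseudo-inverse, and $\|x\|_{V^{-1}}=\infty$ for $x$ outside its range. The letter $c$ denotes absolute constants.

**The model.** An arm set is a finite subset of the unit ball with at least two elements. A *family* $\mathbb A$ is a finite collection of arm sets. The gap of $a\in\mathcal A$ is $\Delta(a)=\max_{b\in\mathcal A}\langle\theta,b-a\rangle$, where the set will be clear from context. Write $\Delta$ for the smallest positive gap in $\mathbb A$ and $B$ for the largest. We call $\theta$ *regular* if every set in $\mathbb A$ has a unique optimal arm $a^*$. The noise is i.i.d. standard Gaussian. Policies may be randomized and may know $n$.

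**Assumption 1 (Precision).** For some $\nu\in(0,1]$ and all $r$, any $r$ linearly independent arms of $\mathbb A$ have Gram determinant at least $\nu^{2r}$.

Every family satisfies this for some $\nu$. It holds whenever all coordinates are integer multiples of $\nu$. Our algorithms do not use $\nu$, and it appears in the bounds only inside logarithms.

**Consistent policies.** Let $R_n(\pi,\theta)$ be the maximum of $\mathbb E\,\mathrm{Reg}_n$ over all sequences in $\mathbb A^n$. A policy is *consistent* on $\mathbb A$ if $R_n(\pi,\theta)=o(n^p)$ for all $p>0$ and all $\theta\in\mathbb R^d$.

**Certifying policies.** Consistency imposes nothing at a fixed horizon, so there we use certificates, following Dann et al. (2019). A policy is *certifying* on $\mathbb A$ if it announces a number $c_t\in[0,1]$ together with $A_t$, and
$$\mathbb P\big(\Delta(A_t)\wedge1>c_t\big)\le 1/10$$
for every $t\le n$, every sequence in $\mathbb A^n$ and every $\theta\in\mathbb R^d$. Any policy becomes certifying by announcing the largest gap allowed by a valid confidence set. Its *certified regret* is
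$$\bar R_n(\pi,\theta)=\max_{\mathbb A^n}\ \mathbb E\sum_{t=1}^n c_t\vee\Delta(A_t)\ \ge\ R_n(\pi,\theta).$$

In neither benchmark is a valid bound on $\|\theta\|$ available to the policy. Lattimore and Szepesvári (2017) use the same convention, and the analysis of LinMED also does without such a bound.

## 3 WARMUP: WHEN THE INFORMATIVE ARM IS ABSENT

In the end of optimism instance, two nearly tied arms differ along a direction $e$. Separating them by direct comparison is expensive, while pulling the poor arm $e$ separates them cheaply. When arm sets change, $e$ may be missing exactly when it is needed.

Informally, take $k^2\approx d$ directions. Set $i$ contains a near tie along $e_i$ and offers every $e_j$ except $e_i$. Suppose that a direction costs $1$ to learn by direct comparison and $1/k$ to learn through $e_i$, and that only $k$ of the sets matter.

A policy that knows which sets matter pays $1$ for the first one. While that set is shown, it buys the other relevant directions for less than $1$ in total. Any other learner must either pay $1$ for each of the $k$ sets or buy most of the $k^2$ directions in advance. Both options cost about $k\approx\sqrt d$.

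This suggests spending half of the exploration cost on the present set and half on whatever information is currently cheapest. We show that this rule loses only $\tilde O(\sqrt d)$ in every geometry.

## 4 THE SPLIT DESIGN

Given a set of arms $X$, prices $g:X\to(0,\infty)$, a direction $z$ and a design matrix $V$, let
$$a^{\rm now}\in\arg\max_{a\in X}\frac{(a^\top V^{-1}z)^2}{g(a)},\qquad a^{\rm later}\in\arg\max_{a\in X}\frac{\|a\|_{V^{-1}}^2}{g(a)} .$$
Define the distribution
$$\mathrm{SplitDesign}(X,g,z,V)=\frac{w}{g(a^{\rm now})}\,\delta_{a^{\rm now}}+\frac{w}{g(a^{\rm later})}\,\delta_{a^{\rm later}},\qquad \frac1w=\frac1{g(a^{\rm now})}+\frac1{g(a^{\rm later})}.$$
Each of the two terms contributes $w$ to the expected price. The distribution is unchanged by rescaling $z$.

**Algorithm 1: SplitLayers.** The inputs are $n$ and a bound $K$ on $|\mathcal A_t|$. Put $L=\lceil\log_2n\rceil$, $\varepsilon_l=2^{-l}$ and $\beta=2^{13}\log(20n^2KL)$. Layer $l$ keeps its own samples, their unregularized design matrix $V_l$, the least-squares estimate $\hat\theta_l$, and their total price $s_l$.

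In round $t$, start with $g\equiv1$ and let $\hat a$ be the first arm of $\mathcal A_t$. For $l=0,1,\dots$:

1. If $l=L$ or $s_l\ge n\varepsilon_l$, play $\hat a$, discard the reward, and end the round.
2. Otherwise, suppose some $b\in\mathcal A_t$ has $\|b-\hat a\|^2_{V_l^{-1}}>g(b)^2/\beta$.
   - If some arm has $\|a\|^2_{V_l^{-1}}>1$, play it. We call this a *start-up round*.
   - If not, draw $A_t\sim\mathrm{SplitDesign}(\mathcal A_t,g,b-\hat a,V_l)$.

   Store the sample in layer $l$, add $g(A_t)$ to $s_l$, and end the round.
3. If there is no such $b$, set $\hat a\leftarrow\arg\max_{a\in\mathcal A_t}\langle\hat\theta_l,a\rangle$ and $g(a)\leftarrow1\wedge\big(2\langle\hat\theta_l,\hat a-a\rangle+\varepsilon_{l+1}\big)$. Go to the next layer.

The certificate is $c_t=g(A_t)$.

**Algorithm 2: SplitMED.** The algorithm stores only the samples of *exploration rounds*. From them it computes $V=I+\sum A_sA_s^\top$ and $\hat\theta=V^{-1}\sum A_sY_s$. Two counters $N$ and $m$ start at $1$. In round $t$:

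1. If $N>\log^5(t+2)$, hand the round to the *fallback*. This is a separate copy of OFUL with its own data, regularizer $I$, and confidence radius $2\sqrt{(d+4)\log j}$ in its $j$-th round.
2. Otherwise let $\hat a$ be the empirically best arm and $\hat\Delta(a)=\langle\hat\theta,\hat a-a\rangle$. Compute
$$D=\min_{a\ne\hat a}\frac{\hat\Delta(a)^2}{2\|a-\hat a\|^2_{V^{-1}}},\qquad r_t=1\wedge N^2\sqrt{\det V}\,e^{-D/2},$$
and let $b$ attain the minimum.
3. With probability $1-r_t$, *exploit*: play $\hat a$ and discard the reward. With probability $r_t$, *explore* by the first applicable rule below, store the sample, and increase $N$ by one.
   - (a) If some arm has $\|a\|^2_{V^{-1}}>m^{-1/2}$, play it.
   - (b) If $\|\hat a\|^2_{V^{-1}}>m^{-2}$, play $\hat a$.
   - (c) With $g=\hat\Delta+1/m$, draw $A_t\sim\mathrm{SplitDesign}(\mathcal A_t\setminus\{\hat a\},g,b-\hat a,V)$ and increase $m$ by one.

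Both algorithms have closed-form sampling probabilities and solve no optimization problem beyond maximizing scores over the arms. Off-policy evaluation, the motivation of LinMED, also requires full support. For that, spend round $t$ on a uniform arm with probability $(t+1)^{-2}$ and hide it from the algorithm. This adds at most $B$ to the regret.

Several components are borrowed. The layers are due to Auer (2002) and Chu et al. (2011). Designs weighted by estimated gaps appear in Wagenmaker et al. (2021), Zhu et al. (2022) and LinMED. The choice of $a^{\rm now}$ and the discarding of exploitation data follow the information-directed sampling of Kirschner et al. (2021). What is new is the equal split of cost between the two arms and its competitive analysis.

## 5 MAIN RESULTS

**Theorem 1 (Finite-time bound).** *Let $n\ge2$, and let $\mathbb A$ have at most $K$ arms per set. SplitLayers is certifying on $\mathbb A$. If $B\le1$ under $\theta$, then for every policy $\pi$ that is certifying on $\mathbb A$,*
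$$\bar R_n(\mathrm{SplitLayers},\theta)\le c\log n\,\Big(\sqrt{d\lambda}\,\log(Kn)\,\bar R_n(\pi,\theta)+d\lambda\Big),\qquad\lambda=\log\frac{2dn}\nu .$$
*The left side is also at most $c\big(\sqrt{dn\lambda\log(Kn)}+d\lambda\log n\big)$.*

The bound does not involve $|\mathbb A|$. For any given sequence, we may therefore take $\mathbb A$ to consist of the $n$ sets that occur in it.

**Theorem 2 (Asymptotic bound).** *SplitMED is consistent on every family, and its regret is $\tilde O(d\sqrt n)$ when $\|\theta\|\le1$. Let $\theta$ be regular and $\kappa=8dB/(\nu\Delta)$. For every policy $\pi$ that is consistent on $\mathbb A$,*
$$\limsup_{n\to\infty}\frac{R_n(\mathrm{SplitMED},\theta)}{\log n}\le c\,\min\Big\{\sqrt{d\log\kappa}\ \liminf_{n\to\infty}\frac{R_n(\pi,\theta)}{\log n},\ \ \frac{d\log\kappa}{\Delta}\Big\}.$$
*These statements remain true if the arm sets shown to SplitMED are chosen adaptively from $\mathbb A$.*

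**The key steps of the proofs.** A change of measure turns the competitor into a rule that buys enough information for *any* list of arm sets, at total cost at most $C$. We are free to choose the list.

Let $T$ be our own exploration cost, and ignore logarithms. Call a round *rich* if some arm has leverage per unit price above $d/T$, and *poor* otherwise. Because of $a^{\rm later}$, rich rounds increase $\log\det V$ quickly, so they account for at most half of $T$.

We show the competitor only the poor rounds. If $Q$ is the information it buys, then $\operatorname{tr}(V^{-1}Q)$ increases by at most $Cd/T$ in total. Because of $a^{\rm now}$, each unit of our cost in poor rounds decreases this trace by about $1/C$. Hence $T/C\lesssim Cd/T$, which is $T\lesssim\sqrt d\,C$.

The underlying problem resembles online semidefinite covering (Elad et al., 2016). Here, however, a variable can be increased only while its arm set is shown, and the competitor is also online.

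## 6 LOWER BOUNDS

**Theorem 3 (The factor $\sqrt d$ is necessary).** *Let $k\ge2$ and $d=2k^2+1$. There are a family $\mathbb A$ and a finite set $\Theta$ of regular parameters, with $K\le d$, $B\le1$, $\Delta=k^{-3}$ and $\nu=1/(2k^2)$, such that the following hold.*

1. *Every consistent policy has $\limsup_n R_n(\pi,\theta)/\log n\ge k^4/2$ for some $\theta\in\Theta$. For each $\theta\in\Theta$, some consistent policy has $\limsup_n R_n(\pi,\theta)/\log n\le ck^3$.*
2. *At $n=k^7$, every certifying policy has $\bar R_n(\pi,\theta)\ge k^4/64$ for some $\theta\in\Theta$. For each $\theta\in\Theta$, some certifying policy has $\bar R_n(\pi,\theta)\le ck^3\log k$.*

Thus, over instances with $\kappa$ polynomial in $d$, the best asymptotic ratio lies between $\Omega(\sqrt d)$ and $O(\sqrt{d\log d})$.

**Theorem 4 (The gap does not control the logarithmic rate).** *Let $d\ge2$ and $\Delta\in(0,1/2]$. There is a $\theta$ with $\|\theta\|\le1$ such that, for every integer $J\ge1$, some family with $B=\Delta$ and $\nu=2^{-J}$ forces every consistent policy to have*
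$$\liminf_{n\to\infty}\frac{R_n(\pi,\theta)}{\log n}\ge\frac{3(d-1)J}{2\Delta}.$$

For $J\ge\log d$, this matches the second bound of Theorem 2 up to a constant. It also rules out any guarantee $\mathbb E\,\mathrm{Reg}_n\le F(\theta,\Delta)\log n$ that holds for all $\theta\in\mathbb R^d$ and all arm sets with gap $\Delta$. Such a policy would be consistent, and we could let $J\to\infty$.

## 7 CONCLUSION

Arbitrarily changing arm sets raise the price of instance optimality from $1$ to $\tilde\Theta(\sqrt d)$, and a two-arm design attains this price. Several questions remain. We do not know whether the factor $\sqrt{\log\kappa}$ in the ratio is needed. The lower-order terms of Theorem 2 are large and depend on the family, while Theorem 1 needs an oblivious sequence and compares certified regrets. Both theorems assume a known noise level.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
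- Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Balagopalan, K. and Jun, K.-S. (2025). Minimum empirical divergence for sub-Gaussian linear bandits. *AISTATS*. arXiv:2411.00229.
- Chu, W., Li, L., Reyzin, L., and Schapire, R. (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.
- Dann, C., Li, L., Wei, W., and Brunskill, E. (2019). Policy certificates: Towards accountable reinforcement learning. *ICML*.
- Elad, N., Kale, S., and Naor, J. (2016). Online semidefinite programming. *ICALP*.
- Foster, D., Rakhlin, A., Simchi-Levi, D., and Xu, Y. (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*.
- Graves, T. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*
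- Hao, B., Lattimore, T., and Szepesvári, C. (2020). Adaptive exploration in linear contextual bandit. *AISTATS*.
- Honda, J. and Takemura, A. (2011). An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Machine Learning*.
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Kirschner, J., Lattimore, T., Vernade, C., and Szepesvári, C. (2021). Asymptotically optimal information-directed sampling. *COLT*.
- Lattimore, T. and Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Li, Y., Wang, Y., and Zhou, Y. (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.
- Tirinzoni, A., Pirotta, M., Restelli, M., and Lazaric, A. (2020). An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. *NeurIPS*.
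- Wagenmaker, A., Katz-Samuels, J., and Jamieson, K. (2021). Experimental design for regret minimization in linear bandits. *AISTATS*.
- Zhu, Y., Foster, D., Langford, J., and Mineiro, P. (2022). Contextual bandits with large action spaces: Made practical. *ICML*.

# Appendix

## A NOTATIONS

A *plan* assigns weights $\alpha_h:\mathcal A_j\to[0,\infty)$ to lists $h=(\mathcal A_1,\dots,\mathcal A_j)$ of sets in $\mathbb A$. Writing $h_i$ for the prefix of length $i$, define
$$U_h=\sum_{i\le j}\sum_{a\in\mathcal A_i}\alpha_{h_i}(a)\,aa^\top,\qquad \mathrm{cost}(h)=\sum_{i\le j}\sum_{a\in\mathcal A_i}\alpha_{h_i}(a)\Delta(a),\qquad \mathrm{size}(h)=\sum_{i\le j}\sum_{a\in\mathcal A_i}\alpha_{h_i}(a).$$

We use three standard facts.

**(F1)** On a fixed sequence of arm sets, the KL divergence between the laws of the history under $\theta$ and $\theta+u$ is $\frac12\mathbb E_\theta\sum_t\langle u,A_t\rangle^2$. Moreover $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Pinsker), and $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$ (Bretagnolle–Huber).

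For the other two, let $V=I+\sum A_sA_s^\top$ and $\xi=\sum A_s\eta_s$, summed over $N-1$ rounds that are selected before their noise is drawn. Both facts are from Abbasi-Yadkori et al. (2011).

**(F2)** The process $Z=\exp(\frac12\|\xi\|^2_{V^{-1}})/\sqrt{\det V}$ is a nonnegative supermartingale started at $1$. The ridge estimate satisfies $\|\hat\theta-\theta\|_V\le\|\xi\|_{V^{-1}}+\|\theta\|$.

**(F3)** The leverages $\|A_s\|^2_{V^{-1}}$, each computed just before its update, sum to at most $2\log\det V\le2d\log N$.

## B PROOFS

### B.1 The competitive lemma

Both upper bounds follow from the next lemma. Consider a random, bounded number of steps. Step $s$ draws $A_s\sim\mathrm{SplitDesign}(X_s,g_s,z_s,V_s)$. The occurrence of the step and the four inputs are determined before the draw. We assume:

- the arms satisfy Assumption 1, and the prices lie in $[g_-,g_+]$;
- $V_{s+1}\succeq V_s+A_sA_s^\top$;
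- $\|a\|^2_{V_s^{-1}}\le1$ for all $a\in X_s$, and $1/\beta\le\|z_s\|^2_{V_s^{-1}}<\infty$.

We call the process *$C$-coverable* if the following holds for every way of marking steps before their draws. To each marked step $s$ one can assign, before its draw, weights $\alpha_s:X_s\to[0,\infty)$ and a matrix $P_s\succeq0$ whose range lies in that of $V_s$, such that for all marked $s$,
$$Q_s:=\sum_{r\le s}\Big(P_r+\sum_a\alpha_r(a)aa^\top\Big)\succeq z_sz_s^\top,\qquad\sum_r\sum_a\alpha_r(a)g_r(a)\le C,\qquad\sum_r\operatorname{tr}(V_r^{-1}P_r)\le\frac1{2\beta}.$$
Here $r$ ranges over marked steps only.

Put $\rho_s=\max_{a\in X_s}\|a\|^2_{V_s^{-1}}/g_s(a)$, $\kappa_0=2dg_+/(\nu g_-)$ and $\Lambda=32d\log\kappa_0$.

**Lemma 1.**

1. *If $\rho_s\ge\rho_0>0$ at every step, then $\mathbb E\sum_sg_s(A_s)\le2\Lambda/\rho_0$.*
2. *If the process is $C$-coverable, then $\mathbb E\sum_sg_s(A_s)\le8\sqrt\Lambda\,\beta C$.*

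*Proof.* Let $T=\mathbb E\sum_sw_s$, so that the expected total price is $2T$. We may assume $T>0$. Put $\rho=\Lambda/T$ and $\tau=1\wedge\rho g_+$. Call step $s$ *rich* if $\rho_s>\rho$, and *poor* otherwise.

**Step 1: poor steps carry half of the cost.** In a rich step,
$$\rho\, g_s(a^{\rm later})<\|a^{\rm later}\|^2_{V_s^{-1}}\le1,$$
so $\tau\wedge\|a^{\rm later}\|^2_{V_s^{-1}}\ge\rho\, g_s(a^{\rm later})$. This arm is drawn with probability at least $w_s/g_s(a^{\rm later})$. The conditional expectation of $\tau\wedge\|A_s\|^2_{V_s^{-1}}$ is therefore at least $\rho w_s$.

Since $w_s\ge g_-/2$, the expected number of steps is at most $2T/g_-$. Lemma 2 and Jensen's inequality give
$$\rho\,\mathbb E\sum_{s\text{ rich}}w_s\le2d\log\frac{e(1+2\Lambda g_+/g_-)}{\nu^2}.$$
We have $1+2\Lambda g_+/g_-\le3\Lambda g_+/g_-=48\nu\kappa_0\log\kappa_0$. Using $e\log\kappa_0\le\kappa_0$, $1/\nu\le\kappa_0/2$ and $\kappa_0\ge2$, the argument of the logarithm is at most $24\kappa_0^3\le\kappa_0^8$. The right side is thus at most $\Lambda/2$, and
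$$\mathbb E\sum_{s\text{ poor}}w_s\ge T/2. \tag{1}$$
In particular, a poor step occurs with positive probability. In part 1 this forces $\rho_0\le\Lambda/T$, which proves that part.

**Step 2: the arm $a^{\rm now}$ makes progress.** Fix a step $s$ and mark only that step. Let
$$u=V_s^{-1}z_s,\qquad v=\|z_s\|^2_{V_s^{-1}},\qquad\gamma_s=\max_{a\in X_s}\frac{\langle a,u\rangle^2}{g_s(a)}.$$
Evaluating $Q_s\succeq z_sz_s^\top$ at $u$ gives
$$v^2\le\gamma_sC+u^\top P_su\le\gamma_sC+v\operatorname{tr}(V_s^{-1}P_s)\le\gamma_sC+v^2/2 .$$
Hence $C>0$ and $\gamma_s\ge1/(2C\beta^2)$ at every step.

**Step 3: the potential.** Now mark exactly the poor steps. Follow $\Phi=\operatorname{tr}(V^{-1}Q)$ as $Q$ and $V$ are updated in turn. It starts at $0$, is nonnegative, and does not increase when $V$ grows. Since every marked step is poor, the updates of $Q$ increase $\Phi$ by at most $\rho C+1/(2\beta)$ in total.

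Suppose a poor step draws $a=a^{\rm now}$. By the Sherman–Morrison formula on the range of $V_s$, the potential decreases by at least
$$\frac{a^\top V_s^{-1}Q_sV_s^{-1}a}{1+\|a\|^2_{V_s^{-1}}}\ge\frac{(a^\top V_s^{-1}z_s)^2}2=\frac{\gamma_sg_s(a)}2 .$$
The conditional expected decrease in a poor step is therefore at least $w_s/(4C\beta^2)$. With (1), we obtain
$$\frac{T}{8C\beta^2}\le\frac{\Lambda C}{T}+\frac1{2\beta}.$$
For $x=T/(\beta C)$ this reads $x^2\le8\Lambda+4x$. Since $\Lambda\ge4$, it implies $x\le4\sqrt\Lambda$. ∎

### B.2 Proof of Theorem 1

Let $\mathcal G$ be the event of Lemma 3, on which all prices satisfy (2). It has probability at least $1-1/(10n)$, and on it all certificates are valid. So SplitLayers is certifying.

Now let $B\le1$, fix a sequence of arm sets, and put $R=\bar R_n(\pi,\theta)$. A round that ends in line 1 of layer $l$ has certificate $\varepsilon_l$. For $l<L$ such rounds occur only once $s_l\ge n\varepsilon_l$, so their certificates sum to at most $s_l$. For $l=L$ they sum to at most $1$. Consequently
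$$\mathbb E\sum_tc_t\vee\Delta(A_t)\le2+2\sum_{l<L}\mathbb Es_l,\qquad\text{and always}\qquad s_l\le n\varepsilon_l+1 .$$

Fix $l<L$ and write $\varepsilon=\varepsilon_l$. By Lemma 2 with $\tau=1$, the layer has at most $cd\lambda$ start-up rounds.

Apply Lemma 1 to the draws from SplitDesign in this layer whose prices satisfy (2). This condition is determined before the draw. The remaining draws occur only outside $\mathcal G$ and add at most $1$ to $\mathbb Es_l$. Take $z=(b-\hat a)/g(b)$, $g_-=1/n$ and $g_+=1$, so that $\Lambda=32d\lambda$.

If $R\ge n\varepsilon/20$, then $s_l\le20R+1$. Otherwise Lemma 4 provides a plan. At a marked step, let $h$ list the arm sets of all marked steps so far, including this one. Assign the weights $36\alpha_h$ and $P=0$.

By (2), $\Delta(b)+\Delta(\hat a)+\varepsilon\le3g(b)$. So (3) gives $zz^\top\preceq36U_h$. Also by (2), the total price of the weights is at most
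$$36\cdot4\,\big(\mathrm{cost}(h)+\varepsilon\,\mathrm{size}(h)\big)\le36\cdot84\,R .$$
The process is therefore $cR$-coverable. In both cases,
$$\mathbb Es_l\le c\big(\sqrt{d\lambda}\,\beta R+d\lambda\big).$$
Summing over $l<L$ proves the first bound.

For the second bound, note that at each draw one of $b,\hat a$ has leverage above $g(b)^2/(4\beta)$. Both have price at most $g(b)$, so $\rho_s\ge\varepsilon/(4\beta)$. Part 1 of Lemma 1 gives
$$\mathbb Es_l\le\min\{n\varepsilon_l,\ 8\beta\Lambda/\varepsilon_l\}+cd\lambda .$$
The minima are dominated by two geometric series, with sum at most $c\sqrt{\beta\Lambda n}$. ∎

### B.3 Proof of Theorem 2

Consistency and the worst-case bound follow from Lemma 6.

Let $\theta$ be regular. Apply Lemma 1 to the clean rounds of Lemma 7, with
$$\beta=24\log n,\qquad z=\frac{b-a^*}{\Delta(b)},\qquad g_-=\frac\Delta2,\qquad g_+=2B.$$
Then $\Lambda=32d\log\kappa$, and the regret of a clean round is at most twice its price.

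By (7), $\rho_s\ge\Delta/(8\beta)$. So clean rounds have expected regret at most $32\beta\Lambda/\Delta$, and their expected number is $O(\log n)$. By Lemma 7, all other rounds contribute $o(\log n)$. This proves the second bound.

For the first bound, let $R=\liminf_nR_n(\pi,\theta)/\log n$, which we may assume is finite. Take the plan of Lemma 5. Given a marking, let $h$ list the distinct arm sets of the marked steps in order of first appearance. When a new set enters the list, assign the weights $\alpha_h$ and $P=c_0a^*a^{*\top}$. At other marked steps assign zero.

By (5), $Q_s\succeq z_sz_s^\top$ at every marked step. The total price is at most $2R$. By (6), for large $n$,
$$\sum_s\operatorname{tr}(V_s^{-1}P_s)\le c_0|\mathbb A|(\log n)^{-4/3}\le\frac1{2\beta}.$$
The process is $2R$-coverable, so clean rounds have expected regret at most $32\sqrt\Lambda\beta R$. Lemmas 1, 6 and 7 all allow adaptively chosen arm sets. ∎

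## C LEMMATA

The first lemma is an elliptical potential bound without regularization. Its proof compares leverages with those of a random subsample, an idea used by Cohen et al. (2015).

**Lemma 2.** *Let $x_1,\dots,x_S$ be arms satisfying Assumption 1, let $V_i\succeq G_i:=\sum_{j<i}x_jx_j^\top$, and let $\tau\in(0,1]$. Then*
$$\sum_{i\le S}\tau\wedge\|x_i\|^2_{V_i^{-1}}\le2d\log\frac{e(1+\tau S)}{\nu^2}.$$

*Proof.* We may discard zero vectors. The quantity
$$\iota(G,x)=\inf\{u^\top Gu:\langle u,x\rangle=1\}=1/\|x\|^2_{G^{-1}}$$
is concave, nondecreasing and positively homogeneous in $G$. Write $\iota_i=\iota(G_i,x_i)$.

Follow the product of the nonzero eigenvalues of $G_i$. It starts at $1$ and ends at most $(1+S)^d$.

- If $x_i$ lies in the range of $G_i$, the product is multiplied by $1+1/\iota_i$, whose logarithm is at least $1/(1+\iota_i)$.
- Otherwise, by the Schur complement formula, it is multiplied by the squared distance from $x_i$ to that range. This happens at most $d$ times. These factors multiply to a Gram determinant, which is at least $\nu^{2d}$.

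It follows that
$$\sum_i\frac1{1+\iota_i}\le d\log\frac{e(1+S)}{\nu^2}.$$

Now keep each index independently with probability $\tau$, and apply this inequality to the kept vectors. Their design matrix $\tilde G_i$ before index $i$ is independent of whether $i$ is kept. Taking expectations,
$$\tau\sum_i\mathbb E\,\frac1{1+\iota(\tilde G_i,x_i)}\le d\log\frac{e(1+\tau S)}{\nu^2}.$$
Let $v_i=\|x_i\|^2_{V_i^{-1}}$. Concavity gives $\mathbb E\,\iota(\tilde G_i,x_i)\le\tau/v_i$. By Jensen's inequality, the $i$-th term on the left, including the factor $\tau$, is at least $\tau/(1+\tau/v_i)\ge(\tau\wedge v_i)/2$. ∎

**Lemma 3.** *Fix any $\theta$ and any sequence of arm sets. With probability at least $1-1/(10n)$, whenever SplitLayers enters a layer $l$, its prices satisfy*
$$\varepsilon_l\vee(\Delta(a)\wedge1)\le g(a)\le1\wedge4(\Delta(a)+\varepsilon_l),\qquad g(\hat a)=\varepsilon_l . \tag{2}$$

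*Proof.* Generate the noise of each layer from its own independent sequence. By induction on $t$, the arms stored in layer $l$, and the pairs $(g,\hat a)$ with which it is entered, depend only on the internal randomness and the noise of lower layers.

Condition on these. Whenever line 3 of layer $l$ is reached, the error $e(a)=\langle\hat\theta_l-\theta,a-\hat a\rangle$ is centered Gaussian with variance at most $g(a)^2/\beta$. A union bound over at most $nKL$ cases shows that, with the stated probability, $|e(a)|\le g(a)/64$ in all of them.

On this event we prove (2) by induction on $l$. It is clear for $l=0$. If it holds at $l$, then $|e(a)|\le(\Delta(a)+\varepsilon_l)/16$. The gap estimated from $\hat\theta_l$ is
$$\hat\Delta(a)=\Delta(a)-e(a)+\max_{a'}\big(e(a')-\Delta(a')\big),$$
and the maximum lies in $[-\varepsilon_l/16,\varepsilon_l/16]$. Thus $|\hat\Delta(a)-\Delta(a)|\le\Delta(a)/16+\varepsilon_{l+1}/4$. This gives
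$$\Delta(a)\le2\hat\Delta(a)+\varepsilon_{l+1}\le4(\Delta(a)+\varepsilon_{l+1}).$$
Since $\hat\Delta$ is nonnegative and vanishes at the new $\hat a$, (2) holds at $l+1$. ∎

**Lemma 4.** *Let $\pi$ be certifying, $\varepsilon\in(0,1]$, and $\bar R_n(\pi,\theta)\le R<n\varepsilon/20$. There is a plan such that every list $h$ has $\mathrm{cost}(h)\le R$ and $\mathrm{size}(h)\le20R/\varepsilon$, and*
$$(a-b)(a-b)^\top\preceq4\big(\Delta(a)+\Delta(b)+\varepsilon\big)^2\,U_h \tag{3}$$
*for all $a,b$ in the last set of $h$. The weights $\alpha_h$ depend on $\theta$ only through the means of the arms in the sets of $h$.*

*Proof.* We build a deterministic sequence $\sigma$ of arm sets, starting from the empty one. Say that $\mathcal A$ is *settled* if, when $\pi$ is run under $\theta$ on $\sigma$ followed by $\mathcal A$, its last certificate has expectation at most $\varepsilon/20$.

Process the sets of $h$ in order. For each, append copies of it to $\sigma$ until it is settled. Let $\alpha_h(a)$ be the expected number of pulls of $a$ in the rounds appended for the last set.

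Every appended round has expected certificate above $\varepsilon/20$. Hence $|\sigma|\le20R/\varepsilon<n$ throughout, and the construction is well defined. The bounds on size and cost follow, as does the last claim of the lemma.

To prove (3), run $\pi$ on $\sigma$ followed by the last set of $h$. Let $A$ and $\bar c$ be the arm and the certificate of the final round. Markov's inequality gives $\mathbb P_\theta(\bar c>\varepsilon/2)\le1/10$.

Let $\|u\|_{U_h}\le1/2$. By (F1), the laws of $(A,\bar c)$ under $\theta$ and under $\theta\pm u$ are within total variation $1/4$. So, for each sign, the $\mathbb P_\theta$-probability that $\bar c$ is invalid for $\theta\pm u$ is at most $0.35$.

Since $0.1+2\cdot0.35<1$, some arm $A$ is $(\varepsilon/2)$-optimal under both $\theta+u$ and $\theta-u$. For this arm,
$$|\langle u,a-A\rangle|\le\langle\theta,A-a\rangle+\varepsilon/2\le\Delta(a)+\varepsilon/2\qquad\text{for all }a.$$
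Hence $|\langle u,a-b\rangle|\le\Delta(a)+\Delta(b)+\varepsilon$ whenever $\|u\|_{U_h}\le1/2$. By scaling, this is (3). ∎

The next lemma applies the change of measure of Lattimore and Szepesvári (2017) block by block.

**Lemma 5.** *Let $\pi$ be consistent and $\theta$ regular. Suppose that $\limsup R_n(\pi,\theta)/\log n\le R$ along some sequence of horizons. Then there are a constant $c_0$ and a plan on lists of distinct sets, supported on suboptimal arms, with $\mathrm{cost}(h)\le R$ and the following properties. Let $a_1^*,\dots,a_j^*$ be the optimal arms of the sets of $h$, and let $a$ be a suboptimal arm of its last set. Then*
$$\|u\|^2_{U_h}\ge\frac{2\langle u,a\rangle^2}{\Delta(a)^2}\qquad\text{for all }u\perp a_1^*,\dots,a_j^*, \tag{4}$$
$$zz^\top\preceq U_h+c_0\sum_{i\le j}a_i^*a_i^{*\top}\qquad\text{for }z=\frac{a-a_j^*}{\Delta(a)} . \tag{5}$$

*Proof.* Show the sets of $h$ in consecutive blocks of $\lfloor n/|\mathbb A|\rfloor$ rounds. For suboptimal $a$, let $\alpha^n_h(a)$ be the expected number of its pulls in the last block, divided by $\log n$. This defines a plan of cost at most $R_n(\pi,\theta)/\log n$. The weights are bounded along the given horizons, so they converge along a subsequence. Let $\alpha$ be the limit.

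Let $u\perp a_1^*,\dots,a_j^*$ satisfy $\langle u,a\rangle>\Delta(a)$. Then $a_j^*$ is suboptimal under $\theta+u$. Let $E$ be the event that $a_j^*$ is pulled in at most half of block $j$. Consistency gives
$$\mathbb P_\theta(E)+\mathbb P_{\theta+u}(E^c)\le n^{-1+o(1)}.$$
By (F1), the divergence accumulated over the first $j$ blocks is at least $(1-o(1))\log n$. Optimal arms contribute nothing to it, so $\|u\|^2_{U_h}\ge2$. Scaling $u$ gives (4).

Let $H$ be the span of the $a_i^*$. By (4), the map $U_h^{1/2}u\mapsto\sqrt2\langle z,u\rangle$, for $u\in H^\perp$, is a well-defined linear functional of norm at most $1$. Representing it by a vector $v$ with $\|v\|\le1$, we get $\sqrt2z=U_h^{1/2}v+p$ with $p\in H$. Thus $zz^\top\preceq U_h+pp^\top$. There are finitely many pairs $(h,a)$, so (5) holds for some $c_0$. ∎

The last two lemmas concern Algorithm 2. They allow adaptive arm sets, and they hold with *any* rule for choosing the arm in line (c).

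**Lemma 6.** *For every $\theta$, the expected number of exploitation rounds that play a suboptimal arm is at most $2e^{\|\theta\|^2/2}$. For $n\ge2$,*
$$\mathbb E\,\mathrm{Reg}_n\le c\Big(\min\Big\{d\sqrt n\log n,\ \frac{d^2\log^2n}{\Delta}\Big\}+B\log^5n+Be^{\|\theta\|^2}\Big).$$

*Proof.* Call a round that reaches line 3 *wrong* if $\hat a$ is suboptimal and $r_t<1$. In such a round, for an optimal arm $a^*$,
$$0\le\hat\Delta(a^*)\le\langle\hat\theta-\theta,\hat a-a^*\rangle\le\|\hat\theta-\theta\|_V\,\|\hat a-a^*\|_{V^{-1}} .$$
By (F2), $D\le\frac12\|\hat\theta-\theta\|_V^2\le\|\xi\|^2_{V^{-1}}+\|\theta\|^2$. Hence $1/r_t\le e^{\|\theta\|^2/2}Z/N^2$, and
$$\mathbb E\sum_t\mathbf 1\{t\text{ wrong}\}=\mathbb E\sum_t\frac{\mathbf 1\{t\text{ wrong and explores}\}}{r_t}\le e^{\|\theta\|^2/2}\sum_{N\ge1}\frac1{N^2}.$$
The last step uses optional stopping, and the fact that each value of $N$ belongs to at most one exploration round. This proves the first claim.

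There are at most $\log^5(n+2)$ exploration rounds. It remains to treat the fallback. By (F2) and Markov's inequality, its confidence set fails in its $j$-th round with probability at most $j^{-2}$, provided $j\ge e^{\|\theta\|^2}$.

When the set is valid, the regret is at most twice the radius times the square root of the leverage. By (F3), the squares of these regrets sum to at most $cd^2\log^2n$. The two terms of the minimum follow from Cauchy–Schwarz and from $\Delta(a)\le\Delta(a)^2/\Delta$. ∎

Fix $\mathbb A$ and a regular $\theta$. Put $\ell=\log n$ and $\beta=24\ell$. Call a round $t\le n$ *clean* if it explores by line (c) and
$$m\ge\ell^{2/3},\qquad\|\hat\theta-\theta\|_V^2\le\ell^{1/7},\qquad r_t\ge1/n .$$
This is determined before the arm is drawn. The asymptotic statements below may depend on $(\mathbb A,\theta)$, but are uniform over adversaries and over the rule in line (c).

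**Lemma 7.** *For large $n$, every clean round satisfies*
$$\hat a=a^*,\qquad\tfrac12\Delta(a)\le g(a)\le2\Delta(a)\ \ (a\ne a^*),\qquad\|a^*\|^2_{V^{-1}}\le\ell^{-4/3}, \tag{6}$$
$$\|b-a^*\|^2_{V^{-1}}\ge\frac{\Delta(b)^2}\beta,\qquad\|b\|^2_{V^{-1}}\ge\frac{\Delta(b)^2}{4\beta}. \tag{7}$$
*If the expected number of clean rounds is $O(\ell)$, then all other rounds have expected regret $o(\ell)$.*

*Proof.* By line 1, $\log N$ and $\log\det V$ are $O(\log\log t)$ up to round $t$. By (F3), while the counter is at most $m$, line (a) is used at most $2d\sqrt m\log N$ times and line (b) at most $2dm^2\log N$ times.

*Clean rounds.* Suppose that line (a) does not apply, $m\ge\ell^{1/3}$, and $\|\hat\theta-\theta\|^2_V\le\ell^{1/7}$. Then
$$\max_{a\in\mathcal A_t}\langle\hat\theta-\theta,a\rangle^2\le\ell^{1/7-1/6}\to0. \tag{8}$$
Together with the failure of the test in line (b), this gives (6). It also gives $\hat\Delta(b)\ge\Delta(b)/2$. The condition $r_t\ge1/n$ yields $D\le2\ell+O(\log\ell)\le3\ell$, and the first part of (7) follows. The second part follows from the triangle inequality, since $\ell^{-2/3}=o(\beta^{-1/2})$.

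*Other exploration rounds.* By Ville's inequality and (F2), with probability at least $1-\ell^{-5}$ we have $Z\le\ell^5$ throughout. On this event, $\|\hat\theta-\theta\|_V^2=O(\log\ell)\le\ell^{1/7}$ up to round $n$. Its complement contributes $O(1)$ exploration rounds in expectation.

Rounds with $r_t<1/n$ explore at most once in expectation. So the expected number of uses of line (c) that are not clean is at most $\ell^{2/3}+O(1)$. The final value of $m$ therefore has mean $O(\ell)$, and line (a) is used $O(\sqrt\ell\log\ell)$ times in expectation.

Line (b) is used $O(\ell^{2/3}\log\ell)$ times while $m<\ell^{1/3}$. After that, on the event above, it plays the optimal arm by (8).

*Exploitation rounds.* These cost $O(1)$ by Lemma 6.

*Fallback rounds.* Fix a large $t$. With probability at least $1-t^{-2}$, we have $Z\le t^2$ throughout, and hence $\|\hat\theta-\theta\|_V^2\le9\log t$ up to round $t$.

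Consider a round $s\le t$ in which this bound holds, line (a) does not apply, and $m\ge c_1\log^2t$. If $c_1=c_1(\Delta)$ is large enough, all means in $\mathcal A_s$ are estimated within $\Delta/4$. Then $D\ge\Delta^2\sqrt m/32$ and $r_s\le t^{-3}$.

So, with probability at least $1-2t^{-2}$, we have $m\le c_1\log^2t+1$ in round $t$. The counts for lines (a) and (b) then give $N=O(\log^4t\,\log\log t)<\log^5t$. The probabilities of calling the fallback are therefore summable, and it costs $O(1)$. ∎

## D LOWER BOUND ARGUMENTS

### D.1 Proof of Theorem 3

**The instance.** Take an orthonormal basis $e_0,e_1,\dots,e_{k^2},f_1,\dots,f_{k^2}$. For $1\le i\le k^2$, let
$$b_i=e_0+k^{-2}(e_i-f_i),\qquad\mathcal A^{(i)}=\{e_0,b_i,f_i\}\cup\{e_j:1\le j\le k^2,\ j\ne i\}.$$
For each set $I$ of $k$ indices, let
$$\theta_I=e_0+\sum_i\gamma_if_i,\qquad\gamma_i=\begin{cases}1/k,&i\in I,\\1/2,&i\notin I.\end{cases}$$
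These parameters form $\Theta$. The arm $e_0$ is always optimal. The gaps of $e_j$, $f_i$ and $b_i$ are $1$, $1-\gamma_i$ and $\gamma_i/k^2$.

Halving all arms and doubling all parameters changes no mean reward. It puts the arms in the unit ball with $\nu=1/(2k^2)$. We compute with the unscaled vectors.

**An averaging claim.** Suppose that a plan is defined on lists $(i_1,\dots,i_j)$ of at most $k$ distinct indices, and that it has two properties:

- every list has cost at most $R$ under each $\theta_I$ for which $I$ contains its indices;
- every list $h$ satisfies $\|e_{i_j}\|^2_{U_h}\ge\mu k^2$.

We claim that $R\ge\mu k^4/4$.

Draw a list of length $k$ uniformly at random. Let $X_j$ be the total weight on $e_{i_j}$ in the first $j-1$ steps, and let $W_j$ be the weight on $b_{i_j}$ in step $j$. No other arm in the first $j$ sets has a component along $e_{i_j}$. Hence
$$X_j+k^{-4}W_j\ge\mu k^2.$$

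Given $i_1,\dots,i_{j-1}$, the earlier weights are fixed, and those on $e_1,\dots,e_{k^2}$ sum to at most $R$. The index $i_j$ is uniform over at least $k^2/2$ values, so $\mathbb EX_j\le2R/k^2$.

If $R<\mu k^4/4$, then $\mathbb EW_j\ge\mu k^6/2$ for every $j$. The expected cost of the list is then at least $k\cdot k^{-3}\cdot\mu k^6/2>R$. This contradiction proves the claim.

**Lower bound in part 1.** Let $R=\max_I\limsup_nR_n(\pi,\theta_I)/\log n$, assumed finite. Apply Lemma 5 to all $\theta_I$ along a common subsequence. The weights $\alpha_h^n$ are the same for all $I$ containing the indices of $h$, because the arms shown have the same means. The limits thus form a single plan. Inequality (4), with $u=e_{i_j}$ and $a=b_{i_j}$, gives $\mu=2$. Hence $R\ge k^4/2$.

**Lower bound in part 2.** Let $R=\max_I\bar R_n(\pi,\theta_I)$ and $\varepsilon=k^{-3}$. If $R\ge n\varepsilon/20=k^4/20$, we are done. Otherwise, the plans of Lemma 4 form a single plan for the same reason. Inequality (3) for the pair $b_{i_j},e_0$ gives $k^{-4}\le16k^{-6}\|e_{i_j}\|^2_{U_h}$. So $\mu=1/16$ and $R\ge k^4/64$.

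For the tailored policies, fix $I$ and note that $\sum_{j\ge1}\gamma_j^{-2}\le3k^3$.

**A tailored consistent policy.** With $\beta=24\log n$, give $e_j$ and $f_j$, for $j\ge1$, a quota of $\lceil8\beta/\gamma_j^2\rceil$ stored pulls. Run Algorithm 2 with the following rule in line (c). In $\mathcal A^{(i)}$, play an available arm that is below its quota, and play $b_i$ if there is none. This policy is consistent by Lemma 6.

Consider a clean round under $\theta_I$ that plays $b_i$. Every suboptimal arm of the set other than $b_i$ has leverage at most $1/(32\beta)$ and gap at least $1/2$. So (7) forces $b=b_i$.

If $e_i$ had also met its quota, then $\|b_i-e_0\|^2_{V^{-1}}\le\Delta(b_i)^2/(2\beta)$, contradicting (7). Thus $e_i$ is the only one of $e_1,\dots,e_{k^2}$ below its quota. During a run, this can happen for at most one index $i$.

By (7), $b_i$ has at most $4\beta/\Delta(b_i)^2$ stored pulls before such a round. The number of clean rounds is therefore $O(\log n)$, and their regret is at most $c\beta k^3$. Lemma 7 completes part 1.

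**A tailored certifying policy.** Let $\omega=2\log(80n^2k^2)$. For an arm pulled $q$ times, form the interval of radius $\sqrt{\omega/q}$ around its empirical mean. There are at most $4k^2$ arms. So, under any parameter, all intervals are valid throughout with probability at least $1-1/(10n)$.

Call a parameter *compatible* if it agrees with all current intervals. Announce the largest gap of the chosen arm over compatible parameters, capped at $1$, or announce $1$ if there is none. This makes any policy certifying.

Put $\gamma_0=1/2$, and give each $e_j$ and $f_j$, including $e_0$, a quota of $\lceil25\omega/\gamma_j^2\rceil$ pulls. In $\mathcal A^{(i)}$, use the first applicable rule:

1. Play an available arm that is below its quota.
2. Play $e_0$ if its certificate is $0$.
3. Play the less pulled of $b_i$ and $e_0$.

Suppose the intervals are valid under $\theta_I$. Rule 1 costs at most $c\omega k^3$, and rule 2 costs nothing.

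If $e_j$ or $f_j$ has met its quota, every compatible parameter gives it a mean within $2\gamma_j/5$ of the truth. So once rule 1 does not apply, only $b_i$ can beat $e_0$ under a compatible parameter. It cannot do so if $e_i$ has also met its quota. As before, rule 3 is therefore used for at most one index $i$.

In a round that uses rule 3, let $q$ be the smaller pull count of $b_i$ and $e_0$. Such a round requires $4\sqrt{\omega/q}\ge\Delta(b_i)$. Its certificate is at most $1$ and at most $\Delta(b_i)+4\sqrt{\omega/q}\le8\sqrt{\omega/q}$. Each value of $q$ occurs at most twice. Rule 3 thus costs at most
$$2+16\sum_{1\le q\le16\omega/\Delta(b_i)^2}\sqrt{\omega/q}\le2+\frac{128\,\omega}{\Delta(b_i)}\le c\omega k^3 .$$
The event that some interval fails adds at most $1$ in expectation. Since $\omega\le c\log k$, part 2 follows. ∎

### D.2 Proof of Theorem 4

We use arms with geometrically growing coordinates, as in the minimax lower bound of Li et al. (2019). Let $e_1,\dots,e_d$ be the standard basis and $\theta=2\Delta e_d$. The family consists of the sets
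$$\Big\{0,\ -\tfrac12e_d+2^{-j}e_r\Big\},\qquad1\le r<d,\quad1\le j\le J .$$
The zero arm is optimal in every set, every positive gap equals $\Delta$, and Assumption 1 holds with $\nu=2^{-J}$.

Let $R=\liminf_nR_n(\pi,\theta)/\log n$, assumed finite, and take the plan of Lemma 5. List all the sets so that, for each $r$, the index $j$ decreases. Let $\alpha_{r,j}$ be the weight on the nonzero arm of set $(r,j)$. Inequality (4) with $u=e_r$ gives
$$\sum_{i\ge j}4^{j-i}\alpha_{r,i}\ge\frac2{\Delta^2}\qquad\text{for all }r,j .$$
Summing over $j$ yields $\frac43\sum_i\alpha_{r,i}\ge2J/\Delta^2$. Therefore
$$R\ge\Delta\sum_{r,i}\alpha_{r,i}\ge\frac{3(d-1)J}{2\Delta}.$$
∎
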